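# Where Annealing Can Stop: Sharp Rates and Limit Shapes for Distance Penalties in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal distance algorithm replaces constraints by a squared distance penalty and halts at a finite penalty constant $\rho$. This paper determines what it then estimates in convex regression with $m$ uniformly distributed predictors in dimension $d$. The worst-case risk has exact order $(m\rho)^{-2/(d+2)}$ until $\rho$ comes within a logarithmic factor of $m^{d/(d+4)}$ for $d\le4$, or of $m^{2/d}$ for $d\ge4$. Beyond that threshold the estimator attains the rate of constrained least squares.

For a piecewise affine regression function we identify the error itself. Suitably scaled, it converges to a nonrandom function that maximizes, on each affine piece, a multiple of affine surface area minus a squared norm. Relaxing convexity therefore makes the fit too convex. The analysis also reaches $\rho=\infty$. In every dimension $d\ge5$, the error of the ordinary convex least squares estimator, multiplied by $m^{2/d}$, converges to a nonrandom and nonzero limit.

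## 1. Introduction

The proximal distance method minimizes a loss $f(x)$ subject to $Dx\in S$ by way of the objectives $f(x)+\frac\rho2\operatorname{dist}(Dx,S)^2$ (Keys et al., 2019; Landeros et al., 2022). The constant $\rho$ is raised along an annealing schedule. Because the convergence bounds of Landeros et al. deteriorate as $\rho$ grows, one would like to stop early. Those authors observe that loose tolerances often suffice, and they leave open the sensitivity of the solution to $\rho$. In a statistical problem two questions result. How large must $\rho$ be? What is estimated when it is smaller?

We answer both questions for their convex regression objective, which penalizes all $m(m-1)$ supporting hyperplane inequalities. A fit can follow the noise only by violating inequalities that are nearly tight, and a strongly curved function has few of these. The penalty thus acts as a reward for curvature, which we compute exactly.

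Earlier statistical work concerns hard constraints. Seijo and Sen (2011) prove consistency, and Han and Wellner (2016) obtain the minimax rate $m^{-4/(d+4)}$ on polytopes. For $d\ge5$, Kur et al. (2024) show that least squares has worst-case risk $m^{-2/d}$, and risk at most $m^{-4/d}$ at a fixed piecewise affine function. These rates hold up to logarithms, for grid designs and for restricted estimators under random designs. Kur et al. (2023) trace such suboptimality to bias, and a recent preprint (arXiv:2612.35456) establishes suboptimality at $d=4$. Senapati and Blanchet (2026) study a different relaxation, in which constraints are deleted.

Limit theorems are available for $d=1$, where the limits are random (Groeneboom et al., 2001; Chen and Wellner, 2016). We know of no earlier result that identifies the limiting error function of the multivariate estimator.

### 1.1 Framework

Let $\Omega\subset\mathbb R^d$ be a convex polytope of volume 1. The predictors $x_1,\dots,x_m$ are independent and uniform on $\Omega$, and
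$$y_i=\psi_0(x_i)+z_i .$$
Here $\psi_0$ is convex, and the $z_i$ are independent standard normal variables, independent of the design. Other noise levels follow by rescaling, with $\rho$ unchanged.

A *configuration* $\ell$ is a list of affine functions $\ell_j(x)=\theta_j+\xi_j^\top(x-x_j)$. The objective of Landeros et al. is
$$h_\rho(\ell)=\frac12\|y-\theta\|^2+\frac\rho2Q(\ell),\qquad Q(\ell)=\sum_{i,j}v_{ij}^2,\qquad v_{ij}=[\ell_j(x_i)-\theta_i]_+ .$$
Thus $Q$ is the squared distance to the constraint set. The choice $\rho=\infty$ imposes $Q=0$ and gives convex least squares. A minimizer $\hat\ell$ exists because the problem is a convex quadratic program bounded below. Its vector of fitted values $\hat\theta$ is unique.

We identify functions with their values on the design and write $\|u\|_m^2=m^{-1}\sum_i u_i^2$. Throughout, $q(x)=\|x\|^2/2$, $L=\log(m+2)$, and
$$r_m=\begin{cases}m^{-4/(d+4)},&d\le3,\\ m^{-2/d}L,&d\ge4,\end{cases}\qquad s_m=m^{-\min\{1,4/d\}}L^{d+2}.$$

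### 1.2 Contributions

**(a)** Proposition 3.1 gives matching upper and lower bounds on the worst-case risk. Up to logarithms, it locates the smallest $\rho$ that achieves the rate $r_m$.

**(b)** Proposition 3.2 shows that annealing can stop once the distance to the constraint set falls below the noise standard deviation.

**(c)** Proposition 4.1 identifies the limiting error under soft constraints. It covers every dimension and includes every fixed $\rho$.

**(d)** Proposition 4.2 identifies the limiting error of convex least squares for $d\ge5$, both globally and pointwise.

## 2. Two Rewards for Curvature

An informal calculation suggests the limit. Take $\psi_0=0$ and a smooth convex function $\phi$, and try
$$\theta_j=a[\phi(x_j)+b^2u(z_j)],\qquad \xi_j=a\nabla\phi(x_j).$$
Only pairs within distance $O(b)$ violate their constraint. The terms of $h_\rho$ balance when $a=b^2$ and $m\rho b^{d+4}=1$. Near a point where $\nabla^2\phi=H$, the decrease of $h_\rho/(ma^2)$ per unit volume is then $-\frac12\phi^2$ plus
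$$\mathbb E\,zu(z)-\frac12\,\mathbb E\int_{\mathbb R^d}\Big[u(z)-u(z')-\frac12t^\top Ht\Big]_+^2dt,\tag{1}$$
where $z,z'$ are independent standard normal variables.

Put $p=2+d/2$ and $c_d=\int[1-q(t)]_+^2\,dt$. The integral in (1) equals $c_d(\det H)^{-1/2}[u(z)-u(z')]_+^p$. Rescaling $u$ shows that the supremum of (1) is $\kappa_{\rm soft}(\det H)^{1/(d+2)}$, where
$$\kappa_{\rm soft}=\sup_{u\text{ bounded}}\Big\{\mathbb E\,zu(z)-\frac{c_d}2\,\mathbb E[u(z)-u(z')]_+^p\Big\}.\tag{2}$$

Under hard constraints the fit can follow the noise only at the scale of the spacing between predictors. For $N$ uniform predictors in the unit cube, define
$$w(N,\delta)=N^{2/d-1}\,\mathbb E\sup_{\psi\text{ convex},\ |\psi-q|\le\delta}\ \sum_{i=1}^Nz_i\psi(x_i),\qquad \kappa_{\rm hard}=\lim_{\delta\downarrow0}\limsup_{N\to\infty}w(N,\delta).$$

The *soft case* refers to $(\nu,\kappa)=(\frac1{d+2},\kappa_{\rm soft})$ with $d\ge1$. The *hard case* refers to $(\nu,\kappa)=(\frac1d,\kappa_{\rm hard})$ with $d\ge5$. For a polytope $P$ and a square integrable convex function $\phi$ on its interior, set
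$$\Phi_P(\phi)=\kappa\int_P(\det\nabla^2\phi)^\nu-\frac12\int_P\phi^2 .$$
The Hessian exists almost everywhere by Alexandrov's theorem. In the soft case the first integral is the affine surface area of the graph of $\phi$ (Trudinger and Wang, 2005). Its planar version also governs the limit shape of random convex polygons (Bárány, 1999). All proofs appear in Section 6.

**Proposition 2.1.** *In both cases $0<\kappa<\infty$, and $\Phi_P$ has a unique maximizer $\phi_P$. This function is nonzero and orthogonal to all affine functions. In the soft case its Hessian is positive definite almost everywhere. An affine map that multiplies the volume of $P$ by $v$ multiplies $\max\Phi_P$ and $\int_P\phi_P^2$ by $v^{d/(d+4)}$ in the soft case, and by $v^{1-4/d}$ in the hard case.*

## 3. Risk Analysis: General Case

Let $\mathcal R_m(\rho)$ be the supremum of $\mathbb E\|\hat\theta-\psi_0\|_m^2$ over convex functions with $|\psi_0|\le1$.

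**Proposition 3.1.** *Put $\eta=\min\{1,(m\rho)^{-2/(d+2)}\}$. For all $m$ and all $0<\rho\le\infty$,*
$$\mathcal R_m(\rho)\le C(\eta+r_m).$$
*If $\Omega$ is the unit cube and $\eta\ge r_mL^{d+2}$, then $\mathcal R_m(\rho)\ge c\eta$. The positive constants $c$ and $C$ depend only on $\Omega$.*

On the cube, the estimator is therefore uniformly consistent exactly when $m\rho\to\infty$. Up to logarithms, it achieves the rate $r_m$ exactly when $\rho$ is at least
$$\rho_m^*=\begin{cases}m^{d/(d+4)},&d\le4,\\ m^{2/d},&d\ge4.\end{cases}$$
The exponent peaks at $d=4$, so $\rho=\sqrt m$ suffices in every dimension.

Landeros et al. terminate annealing when the distance to the constraint set is below a tolerance. The next result shows that this tolerance need not shrink with $m$.

**Proposition 3.2.** *Suppose $|\psi_0|\le1$. Let $\rho$ and $\ell$ depend on the data in any way, subject to $h_\rho(\ell)\le\min h_\rho+1$ and $Q(\ell)\le1$. Then $\mathbb E\|\theta-\psi_0\|_m^2\le Cr_m$.*

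## 4. Limit Analysis: Piecewise Affine Case

Now fix $\psi_0=\max_kf_k$, where the finitely many affine functions $f_k$ are distinct and each *piece* $P_k=\{x\in\Omega:\psi_0(x)=f_k(x)\}$ has nonempty interior. Let $\phi^*$ be the function equal to $\phi_{P_k}$ on $P_k$. The penalty constant may depend on $m$.

**Proposition 4.1.** *Let $a=(m\rho)^{-2/(d+4)}$, and suppose $a\to0$ and $a^2/s_m\to\infty$. With $\phi^*$ taken from the soft case,*
$$\Big\|\frac{\hat\theta-\psi_0}{a}-\phi^*\Big\|_m\to0\quad\text{in probability}.\tag{3}$$
*In particular, $a^{-2}\|\hat\theta-\psi_0\|_m^2$ converges in probability to $\sum_k\int_{P_k}\phi_{P_k}^2>0$.*

The hypothesis holds for $\rho=m^\gamma$ whenever $-1<\gamma<\min\{d/4,4/d\}$. For $d\ge5$, the next proposition treats all exponents above this range.

**Proposition 4.2.** *Let $d\ge5$ and $\rho m^{-4/d}\to\infty$, with $\rho=\infty$ allowed. Then (3) holds with $a=m^{-2/d}$ and $\phi^*$ taken from the hard case. If $\rho=\infty$ and $\hat\psi$ is any convex function on $\Omega$ interpolating $\hat\theta$, then*
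$$m^{2/d}[\hat\psi(x)-\psi_0(x)]\to\phi^*(x)$$
*in probability, uniformly on compact subsets of the interiors of the pieces.*

## 5. Discussion

In both limit theorems the leading error is systematic. The fit bends each flat piece into a bowl whose shape depends only on that piece. Under soft constraints, the proof also gives $\rho$ a smoothing interpretation. The multipliers that certify the limit are Epanechnikov kernels of bandwidth $(m\rho)^{-1/(d+4)}$, so annealing amounts to shrinking a bandwidth.

Several cases remain open. The necessary and sufficient values of $\rho$ in Proposition 3.1 differ by a logarithmic factor. The limit theorems omit a logarithmic window around $\rho=m^{4/d}$ when $d\ge5$, hard constraints when $d\le4$, and regression functions that are not piecewise affine. We have no closed form for $\kappa_{\rm hard}$.

## 6. Proofs

Constants $C$ and $c$ may depend on $d$, the polytopes involved, and parameters declared fixed. They never depend on $m$, $\rho$, or the configuration. We write $Q_B$ for the part of $Q$ due to pairs in a set $B$, and $P_\gamma$ for the points of $P$ at distance at least $\gamma$ from its boundary. Put
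$$e(\ell)^2=\|\theta-\psi_0\|_m^2+\frac{\rho Q(\ell)}m,\qquad J(\ell)=\frac1m\sum_iz_i[\theta_i-\psi_0(x_i)]-\frac12e(\ell)^2 .$$
Then $\hat\ell$ maximizes $J$, the tangent planes of $\psi_0$ give $J=0$, and strong concavity in $\theta$ yields
$$\tfrac12\|\hat\theta-\theta\|_m^2\le J(\hat\ell)-J(\ell).\tag{4}$$

### 6.1 Preliminaries

We use five standard facts.

**(F1)** On a compact subset of the interior of a convex body $V$, the supremum, Lipschitz constant, and mass of the Hessian measure $D^2\psi$ of a convex function are at most $C\int_V|\psi|$. The absolutely continuous part of $D^2\psi$ has density $\nabla^2\psi$ (Evans and Gariepy, 1992, Chapter 6).

**(F2)** On a cube of side $r$, a convex function is uniformly within $Cr^{2-d}|D^2\psi|(B)$ of an affine function, where $B$ is the doubled cube. This follows from (F1) and two applications of Poincaré's inequality.

**(F3)** For compact $V$ and $0<\nu<1$, the integral $\int_V(\det\nabla^2\psi)^\nu$ is upper semicontinuous under uniform convergence of convex functions near $V$. The Monge–Ampère measures converge weakly, their absolutely continuous parts have density $\det\nabla^2\psi$, and $\mu\mapsto\int_V(d\mu/dx)^\nu$ is weakly upper semicontinuous (see Ludwig, 2001; Trudinger and Wang, 2005).

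**(F4)** If $F$ is convex, then $\mathbb EF(\zeta_1z_1,\dots,\zeta_mz_m)$ is nondecreasing in each weight $\zeta_i\ge0$, by Jensen's inequality.

**(F5)** A class $\mathcal C$ of uniformly bounded, uniformly Lipschitz convex functions on a convex body $V$ has sup-norm entropy at most $Cu^{-d/2}$ at radius $u$ (Bronshtein, 1976).

For such a class, with $V\subset\Omega$, write $X(f)=m^{-1}\sum_{x_i\in V}z_if(x_i)$ and $|f|_V^2=m^{-1}\sum_{x_i\in V}f(x_i)^2$. Given the design, the supremum of $|X(\psi-\psi_0)|$ over $\psi\in\mathcal C$ with $|\psi-\psi_0|_V\le\tau$ has variance at most $\tau^2/m$. Dudley's inequality bounds its mean by $C\inf_{0\le s\le\tau}(s+m^{-1/2}\int_s^\tau u^{-d/4}du)$. Consequently, with $\tau=\sqrt{r_m}$, the variables
$$Z_0=\sup_{\mathcal C}|X(\psi)|,\qquad Z_1=\tau^{-1}\sup\{|X(\psi-\psi_0)|:\psi\in\mathcal C,\ |\psi-\psi_0|_V\le\tau\}$$
satisfy
$$\mathbb EZ_0^2\le Cm^{-\min\{1,4/d\}}\ \ (\text{times }L^2\text{ if }d=4),\qquad \mathbb EZ_1^2\le Cr_m.\tag{5}$$

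We treat boundaries by a dyadic decomposition, as is customary in entropy bounds (Guntuboyina and Sen, 2013). The intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their mirror images cover $(0,1)$. Their products cover the open unit cube. Every polytope is a finite union of parallelepipeds, because it can be triangulated and each point of a simplex has a relative neighborhood that is a parallelepiped.

Hence almost all of a polytope $P$ is covered by parallelepipeds $R$, called *boxes*, whose concentric doubles $R^+$ lie in the interior of $P$ and have bounded overlap. Only $O(k^d)$ boxes have volume above $2^{-k}$, so $\sum_R|R|^\gamma<\infty$ for every $\gamma>0$. For a weight function $\zeta$, let $\sigma(\zeta)$ be the sum of $|R|^{1/5}$ over the boxes on which $\zeta$ is not identically zero.

The first lemma shows that a configuration with a small penalty stays close to one convex function.

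**Lemma 6.1.** *Fix a polytope $P$, a number $\gamma>0$ for which $P_\gamma$ has interior, and $K\ge1$. Let $b$ be sufficiently small. Call the cubes of the lattice $b\mathbb Z^d$ inside $P$ cells, and suppose each contains between $mb^d/2$ and $2mb^d$ predictors. For a configuration on the predictors in $P$, put*
$$\bar v=\big(Q_P/(m^2b^d)\big)^{1/2},\qquad A=\|\theta\|_m+\bar v.$$
*There are a convex function $\psi$ and numbers $w_j\ge0$, independent of $K$, with*
$$\sup_{P_{\gamma/4}}|\psi|\le CA,\qquad\|w\|_m\le C\bar v.$$
*There is also a function $\omega\ge0$, constant on cells, with $\omega\le C_KbA$ and $\int\omega\le C_Kb^2A$, such that*
$$\sup_{\|x-x_j\|_\infty\le Kb}|\ell_j(x)-\psi(x)|\le C_K[w_j+\omega(x_j)]\quad\text{for }x_j\in P_\gamma.\tag{6}$$
*If $Q_P=0$, the bound on $\sup|\psi|$ also holds for every convex interpolant of $\theta$.*

**Proof.** Form an index set $S$ by choosing one predictor uniformly from each cell. Put
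$$\psi=\max_{j\in S}\ell_j,\qquad w_i=\max_{j\in S}\max\{v_{ij},v_{ji}\}.$$
Each index is chosen with probability at most $2/(mb^d)$. Thus $\|w\|_m^2$ has mean at most $4\bar v^2$, and $b^d\sum_{j\in S}\theta_j^2$ has mean at most $2\|\theta\|_m^2$. Fix $S$ for which neither exceeds three times its bound. By construction,
$$\psi(x_i)\le\theta_i+w_i\ \text{ for all }i,\qquad \theta_i\le\psi(x_i)\ \text{ and }\ \ell_j(x_i)\le\psi(x_i)+w_j\ \text{ for }i\in S.\tag{7}$$

A point $x$ lies in the convex hull of any set that meets all $2^d$ orthants with vertex $x$. For $x\in P_{\gamma/4}$, each such orthant contains at least $cm$ predictors, and hence one with $|\theta_i|+w_i\le CA$. Therefore $\psi(x)\le CA$. Among the at least $cb^{-d}$ points of $S$ in $P_\gamma$, one has $\psi(x_i)\ge\theta_i\ge-CA$. Prolong the segment from $x$ through this point by a length $\gamma/2$. Convexity then gives $\psi(x)\ge-CA$. The same reasoning applies to an interpolant.

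On a cell meeting $P_\gamma$, let $\omega$ be the error of the best uniform affine approximation $f$ to $\psi$ on the sup-norm $(K+3)b$-neighborhood of the cell. Put $\omega=0$ elsewhere. The bounds on $\omega$ follow from (F1) and (F2).

If $\|x-x_j\|_\infty\le b$, then $x$ is in the convex hull of points of $S$ within $3b$ of $x_j$. So (7) gives $(\ell_j-f)(x)\le w_j+\omega(x_j)$. It also gives $(\ell_j-f)(x_j)\ge-w_j-\omega(x_j)$. These inequalities bound the value and slope of the affine function $\ell_j-f$, and (6) follows. ∎

For a weight function $0\le\zeta\le1$ and fixed $\alpha>0$, define
$$T(\zeta,\alpha)=\sup_\ell\Big\{\frac1m\sum_i\zeta(x_i)z_i[\theta_i-\psi_0(x_i)]-\alpha e(\ell)^2\Big\}.$$
Clearly $0\le T\le\|z\|_m^2/(4\alpha)$.

**Lemma 6.2.** *(a) If $|\psi_0|\le1$, then $\mathbb ET(1,\alpha)\le C[(m\rho)^{-2/(d+2)}+r_m]$.*

*(b) If $\psi_0$ is piecewise affine and the boxes are those of its pieces, then $\mathbb ET(\zeta,\alpha)\le C[\sigma(\zeta)(m\rho)^{-4/(d+4)}+s_m]$.*

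*(c) If in addition $\rho=\infty$ and $d\ge5$, then $\mathbb ET(\zeta,\alpha)\le C\sigma(\zeta)m^{-4/d}$.*

**Proof.** First let $\Omega$ be the unit cube and $\zeta$ the indicator of $V=\Omega_{1/4}$. In cases (b) and (c), take $\psi_0=0$.

Let $b$ be the larger of $(L^2/m)^{1/d}$ and either $(m\rho)^{-1/(d+2)}$ in case (a) or $(m\rho)^{-1/(d+4)}$ in case (b). If $b$ is too large for Lemma 6.1, the trivial bound on $T$ suffices. Otherwise $\beta=(m\rho b^d)^{-1/2}$ is at most $b$ in case (a) and $b^2$ in case (b).

By Bernstein's inequality, outside an event of probability $Cm^{-2}$ every cell has the count required in Lemma 6.1 and satisfies $\sum z_i^2\le4mb^d$. The exceptional event contributes $C/m$ to $\mathbb ET$. Off that event, $\bar v\le\beta e$, and Lemma 6.1 gives
$$|X(\theta-\psi)|\le C(\beta e+b^2A),\qquad|\theta-\psi|_V\le C(\beta e+bA).$$
Let $\mathcal C$ consist of the convex functions bounded by 2 on $\Omega_{1/16}$.

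In case (b), $A\le2e$ and $|X(\psi)|\le CAZ_0$. Maximizing over $e$ gives $T\le C(b^4+Z_0^2)$. In case (c), use a fixed small $b$ and the interpolant $\max_j\ell_j$ to get $T\le CZ_0^2$.

In case (a), $A\le1+2e$. Put $s=\max\{1,\sup_{\Omega_{1/16}}|\psi|,|\psi-\psi_0|_V/\tau\}$. The function $\psi_0+(\psi-\psi_0)/s$ is admissible in the definition of $Z_1$, so
$$X(\psi-\psi_0)\le s\tau Z_1\le CZ_1(\tau+b+e).$$
Hence $T\le C(b^2+\tau^2+Z_1^2)$.

By (5), in the three cases $\mathbb ET$ is at most a constant times
$$(m\rho)^{-2/(d+2)}+r_m,\qquad(m\rho)^{-4/(d+4)}+m^{-\min\{1,4/d\}}L^2,\qquad m^{-4/d}.\tag{8}$$

In general, assign each point to one box containing it. By bounded overlap, $mT$ is at most a sum of suprema of the same kind over the sets $R^+$, with $\alpha/C$ in place of $\alpha$. The penalty is invariant under affine changes of the predictors and under subtraction of a common affine function. Condition on which predictors fall in $R^+$, and let $N$ be their number. By (F4), the box contributes at most $CN$ times (8) evaluated at sample size $N$.

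Now use $\mathbb EN^\gamma\le(m|R^+|)^\gamma$ and sum over boxes. Every positive exponent $\gamma$ that occurs is at least $1/5$. The exponent zero occurs only in case (b) with $d\le4$, and contributes $CL^2\sum_R\min\{1,m|R^+|\}\le CL^{d+2}$. ∎

The same summation of (5) shows that for $d\ge5$ and a Borel subset $B$ of the unit cube,
$$N^{2/d-1}\,\mathbb E\sup_{\psi\text{ convex},\ |\psi|\le1}\Big|\sum_{i\le N,\ x_i\in B}z_i\psi(x_i)\Big|\le C\sigma(1_B).\tag{9}$$

### 6.2 Proposition 2.1

**Proof.** A small multiple of $\operatorname{sign}(z)$ shows that $\kappa_{\rm soft}>0$. Finiteness follows from $\mathbb Ezu(z)\le(\mathbb E|u(z)-u(z')|^p)^{1/p}$. Inequality (9) gives $\kappa_{\rm hard}<\infty$. For positivity, divide the cube into order $N$ equal cubes, and on each add to $q$ a smooth bump of height $\pm cN^{-2/d}$. Convexity is preserved, and the better sign gains $cN^{-2/d}$ per cube in expectation.

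By (F1), Jensen's inequality, and an affine change of variables, each box satisfies
$$\int_R(\det\nabla^2\phi)^\nu\le C|R|^{1-\nu(d+4)/2}\|\phi\|_{L^2(P)}^{d\nu}.$$
The exponent of $|R|$ is positive in both cases. So the curvature term is at most $C\|\phi\|^{d\nu}$, and its contribution near the boundary is uniformly small on bounded subsets of $L^2$. With (F1) and (F3), this makes $\Phi_P$ upper semicontinuous on $L^2$. Since $(\det H)^\nu$ is concave for $\nu\le1/d$, the functional is strongly concave and has a unique maximizer.

We have $\Phi_P(\epsilon q)>0$ for small $\epsilon$, so $\phi_P\ne0$. Adding an affine function does not affect the curvature term, which gives orthogonality. In the soft case, suppose the Hessian were singular on a set of positive measure. Adding $\epsilon q$ would then gain $c\epsilon^{d/(d+2)}$ at cost $O(\epsilon)$, a contradiction. The scaling law follows by changing variables and multiplying $\phi$ by $v^{-2\nu/(2-d\nu)}$. ∎

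### 6.3 Proposition 3.1

**Proof.** Inequality (4) gives $\|\hat\theta-\psi_0\|_m^2\le2T(1,1/2)$. Lemma 6.2(a) and the trivial bound on $T$ prove the upper bound.

For the lower bound we take a piecewise affine approximation to a paraboloid, as Kur et al. (2024) do for hard constraints. Let $n=\lceil(c_1\eta)^{-1/4}\rceil$, with $c_1$ small. Form $\psi_0$ by interpolating each coordinate term of $q/d$ linearly at the multiples of $1/n$. Then $\psi_0$ is convex, bounded by 1, affine on each of $n^d$ cubes, and within $n^{-2}$ of $q/d$.

Raise the tangent plane of $q/d$ at $x_j$ by $\delta\eta\operatorname{sign}(z_j)$. The resulting configuration has $v_{ij}\le[2\delta\eta-q(x_i-x_j)/d]_+$, so $\rho\,\mathbb EQ/m\le Cm\rho(\delta\eta)^p\le C\delta^p\eta$. Choosing $\delta$ and then $c_1$ small, we obtain
$$\mathbb EJ(\hat\ell)\ge\delta\eta\,\mathbb E|z|-C\delta^p\eta-n^{-4}-\delta^2\eta^2\ge c_2\eta .$$

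For $\Lambda>1$, put $J_\Lambda=J-\frac{\Lambda-1}2\|\theta-\psi_0\|_m^2$. Discard the penalties between different cubes. On each cube, subtract $\psi_0$ and multiply the configuration by $\Lambda$. Lemma 6.2(b), with penalty constant $\rho/\Lambda$, gives
$$\mathbb E\sup J_\Lambda\le\frac C\Lambda\Big[\Big(\frac{m\rho}{n^d\Lambda}\Big)^{-4/(d+4)}+\Big(\frac m{n^d}\Big)^{-\min\{1,4/d\}}L^{d+2}\Big].$$
If $m\rho\ge1$, the assumption $\eta\ge r_mL^{d+2}$ bounds this by $C\Lambda^{-d/(d+4)}\eta$. If $m\rho<1$, use $J_\Lambda\le\|z\|_m^2/(2\Lambda)$ instead. In either case a large constant $\Lambda$ gives $\mathbb E\sup J_\Lambda\le c_2\eta/2$. Therefore
$$\frac{\Lambda-1}2\,\mathbb E\|\hat\theta-\psi_0\|_m^2=\mathbb EJ(\hat\ell)-\mathbb EJ_\Lambda(\hat\ell)\ge\frac{c_2\eta}2.\qquad∎$$

### 6.4 Proposition 3.2

**Proof.** The hypothesis gives $\frac12\|y-\theta\|^2\le\frac12\|z\|^2+1$. Let $T=T(1,1/4)$ be computed with the penalty constant $\rho_m^*$. Expanding the square yields
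$$\tfrac12\|\theta-\psi_0\|_m^2\le T+\tfrac14\|\theta-\psi_0\|_m^2+\frac{\rho_m^*}{4m}+\frac1m .$$
Lemma 6.2(a) gives $\mathbb ET\le Cr_m$, and $1/m\le\rho_m^*/m\le r_m$. ∎

### 6.5 Reduction of Propositions 4.1 and 4.2

We follow the usual pattern of Γ-convergence. In the hard case, take $\rho=\infty$ for now. Convergence (3) follows from two claims.

**(U)** Let $P$ be a piece and $P'$ a homothetic copy in its interior. Let $0\le\chi\le1$ be smooth with compact support in the interior of $P'$, and fix $M$. Uniformly over configurations on $P$ with $\|\theta\|_m^2+\rho Q_P/m\le M$,
$$\frac1{ma}\sum_i\chi(x_i)z_i\theta_i-\frac{\rho Q_P}{2m}-\frac12|\theta|_{P'}^2\le\max\Phi_{P'}+o_p(1).$$

**(L)** Let each $\phi_k$ be smooth and strongly convex on $\mathbb R^d$, let $\phi=\phi_k$ on $P_k$, and fix $\epsilon>0$. There are configurations with $\|(\theta-\psi_0)/a-\phi\|_m=o_p(1)$ and
$$a^{-2}J(\ell)\ge\sum_k\Phi_{P_k}(\phi_k)-\epsilon-o_p(1).$$

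Assume both. Since $J(\hat\ell)\ge0$, Lemma 6.2 gives $e(\hat\ell)^2\le4T(1,1/4)=O_p(a^2)$. Given $\epsilon$, choose $M$ so that $e(\hat\ell)^2\le Ma^2$ with probability at least $1-\epsilon$ for large $m$. On that event, the part of $a^{-2}J(\hat\ell)$ coming from noise weighted by $1-\chi$ is at most
$$\epsilon+a^{-2}T(1-\chi,\epsilon/M).$$
Let $\chi$ be a sum of cutoffs as in (U), one per piece, equal to 1 on a large finite set of boxes. Then $\sigma(1-\chi)$ is as small as we please. By Lemma 6.2, the last display is eventually below $2\epsilon$ with probability at least $1-\epsilon$.

Discard penalties between pieces and apply (U) to $(\hat\ell-f_k)/a$ on each piece. The scaling law gives $\max\Phi_{P'}\le\max\Phi_P$. As $\epsilon$ is arbitrary,
$$a^{-2}J(\hat\ell)\le\sum_k\max\Phi_{P_k}+o_p(1).\tag{10}$$

Next, dilate $\phi_{P_k}$ slightly about an interior point, extend it from $P_k$ to a Lipschitz convex function on $\mathbb R^d$, mollify, and add a small multiple of $q$. This produces functions $\phi_k$ as in (L) that approach $\phi_{P_k}$ in $L^2$. By Fatou's lemma, their values approach $\max\Phi_{P_k}$. Combining (4), (10), (L), and the law of large numbers for $\|\phi-\phi^*\|_m$ proves (3).

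Both proofs of (L) use the function
$$\Psi=\max_k(f_k+a\phi_k).$$
It is $ca$-strongly convex and within $Ca$ of $\psi_0$ on $\Omega$. On each compact subset of the interior of $P_k$, it eventually equals $f_k+a\phi_k$. Hence $\|(\Psi-\psi_0)/a-\phi\|_m=o_p(1)$. Its contribution to the noise term of $a^{-2}J$ has mean zero and variance $O(1/(ma^2))$, which tends to zero.

### 6.6 Proposition 4.1

**Proof.** Put $b=\sqrt a$, so that $m\rho b^{d+4}=1$. The hypothesis implies $mb^d/L^3\to\infty$. Write $t_{ij}=(x_i-x_j)/b$.

*Proof of (L).* Take a bounded $u$ nearly attaining (2) and a continuous cutoff $\chi$ supported in the interiors of the pieces. Set
$$U(x,z)=\chi(x)[\det\nabla^2\phi(x)]^\nu u(z),\qquad\theta_j=\Psi(x_j)+ab^2U(x_j,z_j),\qquad\xi_j\in\partial\Psi(x_j).$$
By strong convexity, $v_{ij}=0$ unless $\|t_{ij}\|\le C$ and one of the two points is in the support of $\chi$. For such pairs, Taylor's theorem gives
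$$\frac{v_{ij}}{ab^2}=\Big[U(x_j,z_j)-U(x_j,z_i)-\tfrac12t_{ij}^\top\nabla^2\phi(x_j)t_{ij}\Big]_++o(1).$$
The penalty in $a^{-2}J$ equals $(2m^2b^d)^{-1}\sum_{i,j}(v_{ij}/(ab^2))^2$. This U-statistic has variance $O(m^{-1}+m^{-2}b^{-d})=o(1)$. The noise term minus the penalty therefore converges to the integral over $x$ of (1), evaluated at $U(x,\cdot)$ and $\nabla^2\phi(x)$. Letting $\chi$ increase to 1 proves (L).

We prove (U) in four steps. All error terms are uniform over the configurations allowed there.

*Step 1: passage to a convex function.* With probability tending to one, Lemma 6.1 applies with $P'\subset P_\gamma$, $\bar v\le Cb^2$, and $A\le C$. Thus $\psi$ belongs to a fixed class $\mathcal C$ of Lipschitz convex functions on $P'$ that is compact in the sup norm. Put $U_j=[\theta_j-\psi(x_j)]/b^2$.

Since $|\theta-\psi|_{P'}\le Cb$, the uniform law of large numbers gives $|\theta|_{P'}^2=\int_{P'}\psi^2+o_p(1)$. By (5) and (F4), the noise term in (U) equals $m^{-1}\sum_j\chi(x_j)z_jU_j+o_p(1)$.

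Fix $\epsilon>0$. Choose a finite partition $\mathcal F$ of the line into intervals such that $\bar z=\mathbb E(z\mid\mathcal F)$ satisfies $\mathbb E(z-\bar z)^2\le\epsilon^2$. With probability tending to one, $\sum(z_j-\bar z_j)^2\le4\epsilon^2mb^d$ in every cell. By (6) with $K=1$, replacing $z_j$ by $\bar z_j$ changes the noise term by at most $C\epsilon$, with $C$ independent of $\mathcal F$.

*Step 2: multipliers.* Let $u$ maximize (2) among $\mathcal F$-measurable functions, with value $\bar\kappa\le\kappa_{\rm soft}$. For positive definite $H$, define
$$\lambda_H(t,z,z')=\Big[(\det H)^\nu\{u(z)-u(z')\}-\tfrac12t^\top Ht\Big]_+ .$$
Stationarity in the finite-dimensional version of (1) reads
$$\bar z=\mathbb E_{z'}\int[\lambda_H(t,z,z')-\lambda_H(t,z',z)]\,dt.\tag{11}$$
Multiplying by $(\det H)^\nu u(z)$ and averaging gives
$$\tfrac12\mathbb E\int(\lambda_H^2+\lambda_Ht^\top Ht)\,dt=\bar\kappa(\det H)^\nu.$$
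Integration in polar coordinates shows that the two terms are in the ratio $2:d$, and that $\int\lambda_Htt^\top dt$ is a multiple of $H^{-1}$. So for every symmetric matrix $H'$,
$$\tfrac12\mathbb E\int(\lambda_H^2+\lambda_Ht^\top H't)\,dt=\bar\kappa(\det H)^\nu\,\frac{2+\operatorname{tr}(H^{-1}H')}{d+2}.\tag{12}$$

Fix a smooth positive definite field $H(x)$ on $P'$. The kernel $k(x,t,z,z')=\chi(x)\lambda_{H(x)}(t,z,z')$ is bounded, Lipschitz in $(x,t)$, even in $t$, and zero for $\|t\|_\infty>K$, for some $K\ge1$. Put
$$g_j(t)=b^{-2}(\ell_j-\psi)(x_j+bt).$$
Then $g_j(0)=U_j$ and $v_{ij}/b^2=[g_j(t_{ij})-U_i]_+$. Apply (6) with $2K$. Because $g_j$ is concave, its supremum and Lipschitz constant on $\|t\|_\infty\le K$ are at most $Ce_j$, where
$$e_j=b^{-2}[w_j+\omega(x_j)],\qquad m^{-1}\sum_{x_j\in P'}e_j\le C.$$

Write $\lambda_{ij}=\lambda_{H(x_j)}(t_{ij},z_j,z_i)$. The elementary inequality $\frac12[s]_+^2\ge\chi(\lambda s-\frac12\lambda^2)$, valid for $\lambda\ge0$ and $0\le\chi\le1$, gives
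$$\frac{\rho Q_P}{2m}\ge\frac1{m^2b^d}\sum_{i,j}\chi(x_j)\Big\{\lambda_{ij}g_j(t_{ij})-\lambda_{ij}U_i-\tfrac12\lambda_{ij}^2\Big\}.\tag{13}$$

*Step 3: sums become integrals.* Consider the finer lattice cubes of side $bL^{-1/d}$ inside $P$. With probability tending to one, the number of pairs $(x_i,z_i)$ in each product of a fine cube and an interval of $\mathcal F$ is $1+o(1)$ times its mean, uniformly. On this event, every function $F(x,z)$ that is supported over $P'$ and $\mathcal F$-measurable in $z$ satisfies
$$\Big|\frac1m\sum_iF(x_i,z_i)-\mathbb E\int F(x,z)\,dx\Big|\le o(1)\sum_B|B|\Big(\sup_B|F|+b\operatorname{Lip}_BF\Big),\tag{14}$$
where $B$ runs over the fine cubes. This bound is deterministic, so $F$ may depend on the data.

Apply (14) to the sum over $i$ in the first term of (13), and to the sum over $j$ in the second. The errors total $o(1)\,m^{-1}\sum e_j=o(1)$. Since $k$ is even in $t$, we may then replace $g_j(t)$ by its even part $U_j-\frac12\Delta_t\psi(x_j)$, where
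$$\Delta_t\psi(x)=b^{-2}[\psi(x+bt)+\psi(x-bt)-2\psi(x)].$$
By (11), the terms containing the $U_j$ combine to $m^{-1}\sum_j\chi(x_j)\bar z_jU_j+o(1)$.

Second differences annihilate affine functions. Hence the local supremum of $\Delta_t\psi$, and $b$ times its local Lipschitz constant, are at most $Cb^{-2}\omega$, whose integral is bounded. Another use of (14) turns the second difference terms into
$$-\tfrac12\iint\mathbb Ek(x,t,z,z')\,\Delta_t\psi(x)\,dt\,dx+o(1).$$
As a measure, $\Delta_t\psi$ is an average of translates of $t^\top D^2\psi\,t$ through distances $O(b)$. Since $k$ is Lipschitz in $x$ and $D^2\psi$ has bounded mass, replacing the former by the latter costs $O(b)$. The last term of (13) converges to its integral by (14). Using (12), we conclude that
$$\frac1m\sum_j\chi(x_j)\bar z_jU_j-\frac{\rho Q_P}{2m}\le\mathcal L_H(\psi)+o(1),\tag{15}$$
where
$$\mathcal L_H(\psi)=\frac{\kappa_{\rm soft}}{d+2}\int\chi(\det H)^\nu\big[2\,dx+\operatorname{tr}\{H^{-1}D^2\psi(dx)\}\big].$$

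*Step 4: choice of the field.* Fix $\psi\in\mathcal C$. Let $B_n$ be the union of $\{\operatorname{tr}\nabla^2\psi>n\}$ and a null set carrying the singular part of $D^2\psi$. Take $H=nI$ on $B_n$ and $H=\nabla^2\psi+n^{-1}I$ elsewhere. The part of $B_n$ in the support of $\chi$ has volume at most $C/n$, so it contributes $O(n^{d\nu-1})=o(1)$ to $\mathcal L_H(\psi)$. The complement contributes at most $\kappa_{\rm soft}\int\chi\det(\nabla^2\psi+n^{-1}I)^\nu$.

This Borel field can be approximated in $L^1(dx+|D^2\psi|)$ by smooth fields with the same eigenvalue bounds. Therefore
$$\inf_H\mathcal L_H(\psi)\le\kappa_{\rm soft}\int_{P'}(\det\nabla^2\psi)^\nu .$$
For smooth $H$, the functional $\mathcal L_H$ is continuous on $\mathcal C$. By compactness, there is a finite list of smooth fields with
$$\min_H\mathcal L_H(\psi)-\tfrac12\int_{P'}\psi^2\le\max\Phi_{P'}+\epsilon\quad\text{for all }\psi\in\mathcal C.$$
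Apply (15) to these fields and use Step 1. Since $\epsilon$ is arbitrary, (U) follows. ∎

### 6.7 Proposition 4.2

**Proof.** We first reduce to $\rho=\infty$. The convex function $\max_j\ell_j$, a repair also used by Siahkamari et al. (2022), is within Euclidean distance $\sqrt Q$ of $\theta$. Let $\theta^\infty$ be the least squares fit and $r=y-\theta^\infty$. The projection inequality gives $r^\top(\theta-\theta^\infty)\le\|r\|\sqrt Q$. Therefore
$$0\ge h_\rho(\hat\ell)-\tfrac12\|r\|^2\ge\tfrac12\|\hat\theta-\theta^\infty\|^2-\|r\|\sqrt{Q(\hat\ell)}+\tfrac\rho2Q(\hat\ell).$$
As $\|r\|\le\|z\|$, we get $\|\hat\theta-\theta^\infty\|_m^2\le\|z\|_m^2/\rho=o_p(a^2)$. So assume $\rho=\infty$.

By the Efron–Stein inequality, the supremum of $(ma)^{-1}\sum_iz_if(x_i)$ over a uniformly bounded class has variance $O(m^{4/d-1})=o(1)$. It is thus enough to estimate the expectations of such suprema.

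*Proof of (U).* By Lemma 6.1, with probability tending to one the interpolants lie in a fixed compact class $\mathcal C$ of convex functions on $P'$. For $B\subset V\subset\Omega$ with $V$ convex, define
$$W_m(\phi,B,V,\delta)=\frac1{ma}\,\mathbb E\sup_\psi\sum_{x_i\in B}z_i\psi(x_i),$$
where $\psi$ ranges over convex functions within $\delta$ of $\phi$ on $V$. Let $W=\lim_{\delta\downarrow0}\limsup_mW_m$. The quantity $W_m$ is concave in $\phi$ and does not decrease when a convex function is added to $\phi$. It is nonincreasing in $V$, subadditive in $B$, and nondecreasing in $B$ by (F4).

Suppose $\Pi$ is a translate of $sH^{-1/2}[0,1]^d$ on which $\nabla^2\phi\preceq(1+\epsilon)H$. In unit cube coordinates, $(1+\epsilon)s^2q-\phi$ is convex. The definition of $\kappa_{\rm hard}$ and the identity $s^2=|\Pi|^{2/d}(\det H)^{1/d}$ give
$$W(\phi,\Pi,\Pi)\le(1+\epsilon)\kappa_{\rm hard}|\Pi|(\det H)^{1/d}.$$
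Let $\phi$ be smooth and strongly convex, and let $B'$ be a convex body in the interior of $V$. Cover $B'$ by small cubes on which the Hessian is nearly constant. Cover each cube by a much finer lattice of such parallelepipeds. Subadditivity yields
$$W(\phi,B',V)\le\kappa_{\rm hard}\int_{B'}(\det\nabla^2\phi)^{1/d}.\tag{16}$$

Now let $\phi\in\mathcal C$ be arbitrary and let $B$ be the support of $\chi$. Choose $B'$ and $V$ so that each of $B,B',V$ lies in the interior of the next, with $V$ in the interior of $P'$. Translation invariance of the design gives, for all small shifts $t$,
$$W_m(\phi,B,P',\delta)\le W_m(\phi(\cdot+t),B',V,\delta).$$
Let $\phi_\epsilon$ be a mollification of $\phi$ plus $\epsilon q$. A mollification is a uniform limit of finite averages of translates, so concavity gives
$$W_m(\phi,B,P',\delta)\le W_m(\phi_\epsilon,B',V,2\delta).$$
By (16) and (F3), $W(\phi,B,P')\le\kappa_{\rm hard}\int_{P'}(\det\nabla^2\phi)^{1/d}$. A finite cover of $\mathcal C$ by small neighborhoods, together with (F4) and the uniform law of large numbers, now proves (U).

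*Proof of (L).* Fix a small $\epsilon$. Choose a boundary strip $B$ of the unit cube with $\sigma(1_B)\le\epsilon$. Next choose a smooth function $f$ and a number $0<\delta<1$ such that $|f|\le1$, $\nabla^2f\succeq-\epsilon I$, $f>\delta$ off $B$, and $f<-\delta$ on the boundary. Finally, choose a large $N$ with $w(N,\delta)\ge\kappa_{\rm hard}-\epsilon$.

Given $N$ observations in the cube, let $\psi$ nearly attain the supremum defining $w(N,\delta)$. Put
$$G=(1-\epsilon)(\psi-q)+f.$$
Both $q+G$ and $q+G_+=\max\{q,q+G\}$ are convex and bounded by a constant. Moreover, $G_+$ vanishes near the boundary and equals $G$ off $B$. Deterministic functions contribute zero in expectation, so (9) gives
$$\mathbb E\sum_{i\le N}z_iG_+(x_i)\ge(\kappa_{\rm hard}-C\epsilon)N^{1-2/d}.\tag{17}$$

Choose finitely many disjoint cubes in the interiors of the pieces that fill all but $\epsilon$ of the volume. Make them so small that on each one $(1-\epsilon)H\preceq\nabla^2\phi\preceq(1+\epsilon)H$ for a constant matrix $H$. Pack each cube, up to volume $o(1)$, with translates $\Pi$ of $sH^{-1/2}[0,1]^d$ of volume $(1+\epsilon)N/m$. For large $N$, each $\Pi$ contains at least $N$ predictors with probability at least $1-\epsilon$.

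When it does, build $G$ from the first $N$ of them, in unit cube coordinates, and set $\Gamma=(1-\epsilon)s^2G_+$ on $\Pi$. Set $\Gamma=0$ elsewhere. Then $\Psi+a\Gamma$ is convex for large $m$, and $\sup|\Gamma|=O(a)$. Unused observations contribute zero in expectation. Summing (17) gives
$$\frac1{ma}\,\mathbb E\sum_iz_i\Gamma(x_i)\ge\kappa_{\rm hard}\int_\Omega(\det\nabla^2\phi)^{1/d}-C\epsilon-o(1).$$
The function $\Gamma$ belongs to the deterministic class of functions of size $O(a)$ for which $\Psi+a\Gamma$ is convex. The supremum over this class concentrates about its mean. The tangent planes of $\Psi+a\Gamma$, for a near maximizer $\Gamma$, therefore satisfy (L).

This proves (3). Finally, $(\hat\psi-f_k)/a$ is convex on $P_k$. By Lemma 6.1 and (F1), its Lipschitz constant on each compact subset of the interior is $O_p(1)$. Convergence in (3) therefore implies uniform convergence there. ∎
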